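# What Pre-training Data Buys in PCA: Matching Risk Bounds for Gaussian Features

Claude

*Autonomous unpublished manuscript*

## Abstract

A PCA encoder followed by a least-squares head is a basic model of unsupervised pre-training. We study it for Gaussian features with arbitrary covariance, using $n$ labeled and $N\ge n$ unlabeled samples. When the signal variance is at most the variance of the Gaussian label noise, we determine the expected excess risk at the best encoder dimension up to universal constants. No eigengap or effective-rank condition is needed. If the signal energy is nonincreasing along the eigenbasis, the lower bound covers every rotation-equivariant linear encoder trained without labels. Two consequences follow at the same noise levels. First, an explicit function of the spectrum gives the order of the largest factor that unlimited pre-training data can gain over $N=n$. This factor is bounded for exponential decay at a fixed rate and for polynomial decay with a fixed exponent above $1/2$. Second, using half of a labeled sample for the encoder and half for the head, with the best dimension, is within a constant factor of every monotone spectral filter, including supervised PCA-regression. In an explicit example it beats all these filters by a factor of order $n$, although its encoder is almost orthogonal to the relevant eigenvector.

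## 1 Introduction

A common way to use unlabeled data is to learn an encoder from it, freeze the encoder, and fit a linear head on labeled data. A basic question is how much the predictor gains when the unlabeled sample grows.

Anonymous (n.d.) study this question for a PCA encoder. They bound the encoder's reconstruction loss and argue that extra data helps through better eigenvector estimates, for instance when eigenvalues decay rapidly. They leave open how misaligned eigenvectors affect the final risk. Their simulations also show that an encoder trained on fresh inputs can beat one trained on equally many labeled inputs.

We determine how far such guarantees can be improved. Our results concern Gaussian features and independent Gaussian noise. They are as follows:

- In the **supervised case**, we prove an explicit **lower bound** for every monotone spectral filter, on every instance with positive noise.
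- For **pre-training**, we bound the error caused by the encoder from both sides, at every noise level. The two bounds agree up to constant factors in the error and in the encoder dimension, provided that dimension is at most a small constant times $N$.
- For signal-to-noise ratio at most one and $N\ge n$, we obtain the **order of the risk** at the best dimension. This gives the **largest possible gain** from more pre-training data. Large gains require a long, slowly decaying tail of eigenvalues.
- At the same noise levels, **sample splitting** with the best dimension loses at most a constant factor against supervised PCA-regression. It can gain a factor of order $n$, and no more.

## 2 Related work

**Pre-trained PCA encoders** Xu & Hsu (2019) analyze regression on known population eigenvectors. Njaradi et al. (2026) study the best representation size through high-dimensional asymptotics. Patel et al. (2026) expand the error of the best head for a covariance with two distinct eigenvalues, and Tinati & Tu (2026) derive large-sample limits for two-stage estimators. To our knowledge, matching finite-sample bounds for the downstream risk with arbitrary spectra have not been given.

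**PCA-regression model** For the supervised model, Huang et al. (2022) and Hucker & Wahl (2023) give finite-sample bounds, and Green & Romanov (2024) compute proportional limits. The closest comparison result is due to Kim et al. (2026). For Gaussian design and bounded signal-to-noise ratio, they show that tuned PCA-regression is within a constant factor of every monotone spectral filter. We show that it is in turn dominated, sometimes by a factor of order $n$, by its sample-split version.

The reason supervised PCA-regression can fail is known: many weak directions inflate the sample eigenvalues and shrink the predictions (Lee et al., 2010; Dicker & Foster, 2013). Zhao (2026) corrects this inflation and separates the corrected method from PCA-regression at every rank, assuming a well-conditioned head and a nearly scalar tail Gram matrix. Our example uses the same mechanism. Our comparison theorem has no condition on the spectrum.

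**Eigenvector estimation** The classical error of the $j$th eigenvector has weights $s_js_l/(s_j-s_l)^2$, where the $s_l$ are the eigenvalues (Anderson, 1963). Finite-sample results include Loukas (2017) and Reiß & Wahl (2020). Dinh et al. (2026) remove a scalar part of the perturbation when the effective rank is small relative to the sample size. The weights that govern prediction are the smaller $s_l^2/(s_j-s_l)^2$, and our bounds allow inconsistent eigenvectors.

**Proof techniques** Our lower bounds adapt the equivariant Cramér–Rao method (Wahl, 2021) to the prediction metric. Kim et al. (2026) also use a Cramér–Rao inequality for spectral filters. Our upper bound uses the head–tail decomposition of Bartlett et al. (2020). It controls a resolvent by shifted rank-one updates, an idea from Batson et al. (2012) and Srivastava & Vershynin (2013).

## 3 Problem formulation

**Data generator** Samples are independent copies of

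$$x\sim\mathcal N(0,C),\qquad y=\beta^\top x+\epsilon,\qquad \epsilon\sim\mathcal N(0,\sigma^2),$$

where $\epsilon$ is independent of $x\in\mathbb R^m$. The covariance has eigenvalues $s_1\ge\dots\ge s_m>0$ and orthonormal eigenvectors $h_j$. Define the signal energies and their total by

$$b_j=s_j(h_j^\top\beta)^2,\qquad B=\sum_jb_j .$$

We call the task *ordered* if $b_1\ge\dots\ge b_m$.

**Model** The encoder projects onto the top $k$ right singular vectors of a data matrix. The head is ordinary least squares on the encoded features. For $k=0$ the prediction is zero. The *risk* of a coefficient estimate $\hat\beta$ always means the expected excess risk $\mathbb E\|C^{1/2}(\hat\beta-\beta)\|^2$.

**Spectral quantities** For integers $k\ge0$, set

$$V_j(k)=\sum_{l>k}\frac{s_l^2}{(s_j-s_l)^2},\qquad
\Psi(k,N)=\sum_jb_j\min\Big\{1,\frac{V_j(k)}N\Big\}, \tag{1}$$

$$F(n,N)=\min_{k\ge0}\Big\{\frac{\sigma^2k}{n}+\Psi(k,N)\Big\}. \tag{2}$$

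A term with zero denominator is $+\infty$. Thus $V_j(k)=\infty$ for $j>k$, so discarded directions contribute their full energy. The function $\Psi(k,N)$ is nonincreasing in $k$, equals $B$ at $k=0$, and vanishes for $k\ge m$.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive universal constants only.

## 4 Bounding the supervised case

We first consider methods that use one data matrix $X\in\mathbb R^{n\times m}$ and its label vector $\boldsymbol y$.

### 4.1 Theoretical analysis

An *equivariant linear rule* has the form $\hat\beta=M(X)\boldsymbol y$, where $M(XO^\top)=OM(X)$ for every orthogonal $O$. Let $(\lambda_i,v_i)$ be the eigenpairs of $X^\top X$ in decreasing order. A *monotone filter* is a rule

$$\hat\beta=\sum_{i\le k}\frac{g(\lambda_i)}{\lambda_i}v_iv_i^\top X^\top\boldsymbol y, \tag{3}$$

with a fixed $k\le\min(n,m)$ and a fixed nondecreasing $g:(0,\infty)\to[0,1]$. This includes ridge regression, minimum-norm least squares, and PCA-regression with either a fixed rank or a fixed eigenvalue threshold.

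**Theorem 1.** *Let $\sigma>0$. Every monotone filter has risk at least $F(n,n)/20$. If the task is ordered, the same holds for every equivariant linear rule.*

The proof is in Appendix B.

### 4.2 An example

Monotone filters can be far above this bound. Let $n\ge4$ and take

$$m=n^4+1,\qquad s_1=n^2,\qquad s_2=\dots=s_m=1,\qquad b_1=B=\sigma^2=1. \tag{4}$$

Here $V_1(1)\le2$, so $F(n,n)\le3/n$.

**Lemma 1.** *In example (4), the projection of $h_1$ onto the span of at most $n$ samples has expected squared norm at most $2/n$. Every monotone filter has risk at least $1/4$.*

The proof is in Appendix B.3.

## 5 Pre-training the encoder

### 5.1 Extended problem formulation

The encoder now sees $N$ unlabeled samples, independent of the $n$ labeled ones. To include alternatives to PCA, let an *encoder of dimension $k$* be any possibly randomized rule that maps the unlabeled data to a $k$-dimensional subspace $H\subset\mathbb R^m$. It is *equivariant* if replacing its input $X$ by $XO^\top$ changes the law of its output from that of $H$ to that of $OH$, for every orthogonal $O$. PCA is equivariant.

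Let $Q$ be the orthogonal projector onto $C^{1/2}H$, and put $r_j=1-\mathbb E[h_j^\top Qh_j]$. The error of the best possible head is

$$A=\mathbb E\min_{w\in H}\|C^{1/2}(\beta-w)\|^2 .$$

**Lemma 2.** *For an equivariant encoder, $A=\sum_jb_jr_j$. If $k\le n-2$, the least-squares head has risk*

$$A+(\sigma^2+A)\frac{k}{n-k-1}. \tag{5}$$

This is the classical Gaussian regression formula (Breiman & Freedman, 1983), applied conditionally on $H$; see Appendix C.1. For PCA we write $A(k,N)$. For $N\ge n\ge2$, let $R^*(n,N)$ be the minimum of its risk (5) over $0\le k\le\min(m,n-2)$.

### 5.2 Theoretical analysis

**Error caused by the encoder** The next two theorems do not involve the noise level.

**Theorem 2 (lower bound).** *Let $1\le k\le\min(m,N)$.*

*(a) Every equivariant encoder of dimension $k$ satisfies, for every $j$,*

$$r_j\ge\frac1{36}\min\Big\{1,\frac{V_j(j+2k)}N\Big\}.$$

*If the task is ordered, then $A\ge\Psi(3k,N)/37$.*

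*(b) There is a universal integer $L\ge20$ such that, if $N\ge Lk$, PCA satisfies $A(k,N)\gtrsim\Psi(Lk,N)$ for every task.*

Part (a) allows the encoder to know all $s_j$ and $b_j$. It also applies to non-equivariant encoders on average over a uniform rotation of $(C,\beta)$, since conjugating an encoder by a uniform rotation makes it equivariant.

Some change of dimension in (b) is necessary. If $C=I_{k+1}$, then $A(k,N)=B/(k+1)$ while $\Psi(k,N)=B$.

**Theorem 3 (upper bound).** *Let $1\le k<m$ and $N\ge20k$. For PCA and every $j\le k$,*

$$r_j\lesssim\frac1N\Big(V_j(k)+\frac{k\,s_{k+1}^2}{(s_j-s_{k+1})^2}\Big).$$

*Consequently $A(k,N)\lesssim\Psi(\lfloor k/2\rfloor,N)$.*

The proofs are in Appendices C.2–C.5. The trace of $C$ appears in the reconstruction bound of Anonymous (n.d.), but in neither of these theorems.

**Connection to the risk** Optimizing the dimension absorbs the constant factors between the two bounds.

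**Theorem 4.** *Let $N\ge n\ge2$ and $0<B\le\sigma^2$. For every covariance,*

$$R^*(n,N)\asymp F(n,N).$$

*If the task is ordered, every equivariant encoder of dimension at most $n-2$, followed by least squares, has risk at least $F(n,N)/37$.*

**Value of more pre-training data** Fix $C$ and $\sigma>0$. The largest gain over $N=n$ is

$$\Gamma(C,n)=\sup_{\beta:\,0<B\le\sigma^2}\ \sup_{N\ge n}\frac{R^*(n,n)}{R^*(n,N)} .$$

**Corollary 1.** *Under the assumptions of Theorem 4, every $N'\ge N$ satisfies*

$$\frac N{N'}R^*(n,N)\lesssim R^*(n,N')\lesssim R^*(n,N).$$

*Moreover, with $s_{m+1}=0$,*

$$\Gamma(C,n)\asymp1+\max_{k:\,s_k>s_{k+1}}\frac{\min\{n,T_k\}}k,\qquad T_k=\sum_{l>k}\frac{s_l^2}{s_k^2}. \tag{6}$$

Thus, up to a constant, the tuned risk cannot fall faster than $1/N$ over any range of sample sizes $N\ge n$.

**Comparison with the supervised model** Pre-training is possible without extra data. One can fit the encoder on $n'=\lfloor n/2\rfloor$ of the labeled inputs and the head on another $n'$ samples.

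**Corollary 2.** *Let $n\ge4$ and $0<B\le\sigma^2$. Let $R_{\rm mon}$ be the infimum of the risks of all monotone filters on $n$ samples. Then*

$$R^*(n',n')\lesssim R_{\rm mon}\le n\,R^*(n',n').$$

*Example (4) attains the second inequality up to a universal constant. For ordered tasks, the first inequality holds against every equivariant linear rule.*

Theorem 4 and both corollaries are proved in Appendix C.6.

### 5.3 Examples

**Decaying spectra** If $s_j=e^{-\alpha j}$ with $\alpha>0$, then $T_k\le1/(2\alpha)$ and $\Gamma\lesssim1+1/\alpha$. If $s_j=j^{-\kappa}$ with $\kappa>1/2$, then $T_k\le k/(2\kappa-1)$ and $\Gamma\lesssim1+1/(2\kappa-1)$. For $0<\kappa<1/2$, taking $k=1$ gives $\Gamma\gtrsim\min\{n,m^{1-2\kappa}\}$. Among spectra without ties, reducing the ratios $s_{j+1}/s_j$ can only reduce the right side of (6). In this sense faster decay makes extra pre-training data less valuable.

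**Latent variable data** In the pre-training model of Anonymous (n.d.), the task lies in $d$ latent directions and the other $m-d$ eigenvalues equal one. Suppose $s_d>1$, $m\ge4d$ and $N\ge20d$. Theorems 2(a) and 3 give

$$A(d,N)\asymp\sum_{j\le d}b_j\min\Big\{1,\frac{m}{N(s_j-1)^2}\Big\}. \tag{7}$$

Together with (5), this gives the order of the risk at every noise level, including zero.

Their experiments fix $\sum_{j\le d}s_j=m-d$. Equal latent eigenvalues then give $A\asymp Bd^2/(mN)$, which is small but still decreases with $N$. Latent decay moves the weakest factors toward the flat tail, which enlarges their coefficients in (7).

**Prediction without eigenvector recovery** In example (4), Theorems 2(a) and 3 give $A(1,N)\asymp1/N$ for $20\le N\le n$. Over this range the risk falls from constant order to order $1/n$. By Lemma 1, the expected squared overlap between the estimated and true eigenvector stays at most $2/n$ throughout.

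## 6 Conclusion

**Limitations** The proofs use Gaussianity, and the constants are not optimized. The best dimension depends on the instance, and we do not analyze its selection from data. Theorem 4 and its corollaries assume $B\le\sigma^2$ and a head of dimension at most $n-2$. We do not know whether the term proportional to $k$ in Theorem 3 can be removed.

**Supervised case** Under these assumptions, splitting the sample costs at most a constant factor against any monotone filter. Reusing it can cost a factor of order $n$.

**Pre-training** Formula (2) gives the order of the tuned risk for every spectrum and task. For ordered tasks, no other equivariant encoder improves it by more than a constant. Formula (6) identifies the spectra for which more unlabeled data can yield a large gain.

## References

T. W. Anderson. Asymptotic theory for principal component analysis. *Annals of Mathematical Statistics*, 1963.

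Anonymous. No double descent in PCA: Training and pre-training in high dimensions. Manuscript under double-blind review, n.d.

P. Bartlett, P. Long, G. Lugosi, and A. Tsigler. Benign overfitting in linear regression. *PNAS*, 2020.

J. Batson, D. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 2012.

L. Breiman and D. Freedman. How many variables should be entered in a regression equation? *JASA*, 1983.

K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.

L. Dicker and D. Foster. One-shot learning and big data with $n=2$. *NeurIPS*, 2013.

T. H. Dinh, C. T. Le, and M. T. Ho. Spectral reduction of sample covariance matrices and applications to principal component analysis. arXiv:2612.16989, 2026.

A. Green and E. Romanov. The high-dimensional asymptotics of principal component regression. arXiv:2405.11676, 2024.

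N. Halko, P.-G. Martinsson, and J. Tropp. Finding structure with randomness. *SIAM Review*, 2011.

N. Huang, D. Hogg, and S. Villar. Dimensionality reduction, regularization, and generalization in overparameterized regressions. *SIAM Journal on Mathematics of Data Science*, 2022.

L. Hucker and M. Wahl. A note on the prediction error of principal component regression in high dimensions. arXiv:2212.04959, 2023.

J. Kim, H. Fu, P. Bartlett, J. D. Lee, and J. Wu. Principal component regression dominates all monotone spectral filters for linear regression. arXiv:2609.39440, 2026.

S. Lee, F. Zou, and F. Wright. Convergence and prediction of principal component scores in high-dimensional settings. *Annals of Statistics*, 2010.

A. Loukas. How close are the eigenvectors of the sample and actual covariance matrices? *ICML*, 2017.

V. Njaradi, C. Dominé, R. Swanson, M. Mondelli, and A. Saxe. Optimal representation size: High-dimensional analysis of pretraining and linear probing. arXiv:2605.20105, 2026.

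N. Patel, J. H. Lee, B. Confavreux, and A. Saxe. An analytical model of compute-limited multistage training pipelines. arXiv:2611.13276, 2026.

M. Reiß and M. Wahl. Nonasymptotic upper bounds for the reconstruction error of PCA. *Annals of Statistics*, 2020.

N. Srivastava and R. Vershynin. Covariance estimation for distributions with $2+\varepsilon$ moments. *Annals of Probability*, 2013.

M. Tinati and S. Tu. On the asymptotics of self-supervised pre-training: Two-stage M-estimation and representation symmetry. arXiv:2603.27631, 2026.

M. Wahl. Van Trees inequality, group equivariance, and estimation of principal subspaces. arXiv:2107.08723, 2021.

J. Xu and D. Hsu. On the number of variables to use in principal component regression. *NeurIPS*, 2019.

P. Zhao. De-floored principal component regression: When rank selection alone is insufficient for prediction. arXiv:2607.16638, 2026.

# Appendix

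## A General tools

### A.1 Notation and Gaussian estimates

By equivariance, take $C$ diagonal and $h_j=e_j$. Write a data matrix with $N$ rows as $X=ZC^{1/2}$, with $N=n$ in the supervised case. The columns $z_l$ of $Z$ are independent standard Gaussian vectors. Put

$$K=XX^\top=\sum_ls_lz_lz_l^\top .$$

Its nonzero eigenvalues are almost surely simple. We use $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm. We need four standard facts.

**(G1)** Let $G$ be an $N\times k$ standard Gaussian matrix. Then $\mathbb P(\|G\|>\sqrt N+\sqrt k+t)\le e^{-t^2/2}$. For $k\le N$, also $\mathbb P(\sigma_{\min}(G)<\sqrt N-\sqrt k-t)\le e^{-t^2/2}$ (Davidson & Szarek, 2001).

**(G2)** If $N-k\ge4$ and $t\ge1$, then $\mathbb P(\|G^+\|\ge et\sqrt N/(N-k+1))\le t^{-(N-k+1)}$ (Halko et al., 2011, Proposition 10.4). Hence $\|G^+\|$ has $L^{10}$ norm $\lesssim N^{-1/2}$ when $N\ge20k$.

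**(G3)** For $a_l\ge0$, the variable $\|\sum_la_l(z_lz_l^\top-I)\|$ has $L^{10}$ norm $\lesssim N\max_la_l+(N\sum_la_l^2)^{1/2}$. This follows from Bernstein's inequality on a $1/4$-net of the sphere with at most $9^N$ points.

**(G4)** For a fixed symmetric $S$ and $i\ne j$, both $z_j^\top Sz_j-\operatorname{Tr}S$ and $z_i^\top Sz_j$ have $L^{10}$ norm $\lesssim\|S\|_F$. The first has variance $2\|S\|_F^2$.

### A.2 Rotation identity

Fix $l>j$ and define

$$J=e_le_j^\top-e_je_l^\top,\qquad O_\theta=e^{\theta J},\qquad a=\sqrt{s_l/s_j},\qquad \rho_l=\frac{s_l}{s_j-s_l}=\frac a{a^{-1}-a}.$$

Let $Y$ be the output of an equivariant procedure, either a subspace or a bounded matrix on which rotations act by conjugation. Under covariance $O_\theta CO_\theta^\top$, the output has the law of $O_\theta\cdot Y$. The derivative of the log-likelihood at $\theta=0$ is

$$-\sum_{i=1}^Nx_i^\top JC^{-1}x_i=(a^{-1}-a)z_j^\top z_l .$$

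Differentiating the Gaussian density therefore gives, for smooth $f$,

$$\frac d{d\theta}\mathbb Ef(O_\theta\cdot Y)\Big|_{\theta=0}=(a^{-1}-a)\,\mathbb E[f(Y)z_j^\top z_l]. \tag{8}$$

We also use $\mathbb E(z_j^\top z_l)^2=N$, and that $\rho_l$ is nonincreasing in $l>j$.

## B Proofs in the supervised case

Put $\Phi=M(X)X$ and $p_j=\mathbb E\Phi_{jj}$.

### B.1 Ordering for monotone filters

We show that $p_1\ge\dots\ge p_m$ for the rule (3). Regard $\lambda_i$ as a function of $t=(\log s_l)_l$, with $Z$ fixed. For $q\le k$,

$$\sum_{i\le q}\log\lambda_i(t)=\max_{U^\top U=I_q}\log\det\big(U^\top Ze^{\operatorname{diag}t}Z^\top U\big).$$

By Cauchy–Binet, this is a maximum of log-sum-exp functions, so it is convex in $t$.

Fix $t$ and put $c_i=g(\lambda_i(t))$. Since $c_1\ge\dots\ge c_k\ge0$, the function $t'\mapsto\sum_{i\le k}c_i\log\lambda_i(t')$ is convex. Its gradient at $t$ is $(\Phi_{ll})_l$, because $\partial\log\lambda_i/\partial t_l=(e_l^\top v_i)^2$.

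Let $\varphi(t)=\sum_{i\le k}\int_0^{\log\lambda_i(t)}g(e^u)\,du$, which is integrable. Monotonicity of $g$ gives

$$\varphi(t')-\varphi(t)\ge\sum_{i\le k}c_i\big(\log\lambda_i(t')-\log\lambda_i(t)\big)\ge\sum_l\Phi_{ll}(t_l'-t_l).$$

Let $t'$ exchange coordinates $j$ and $l$. The left side has mean zero by symmetry, so $(t_j-t_l)(p_j-p_l)\ge0$. If $s_j=s_l$, then $p_j=p_l$ by symmetry. ∎

### B.2 Proof of Theorem 1

Assume the risk is finite, so that $\mathbb E\|M\|_F^2<\infty$. By equivariance, the risk is unchanged by sign changes of the coordinates of $\beta$. Averaging over these signs shows that it equals

$$\sum_jb_jw_j+\sigma^2\mathbb E\|C^{1/2}M\|_F^2,\qquad
w_j=\mathbb E(1-\Phi_{jj})^2+\sum_{l\ne j}\frac{s_l}{s_j}\mathbb E\Phi_{lj}^2. \tag{9}$$

Since $\Phi_{jj}=\sqrt{s_j}\,e_j^\top Mz_j$, Cauchy–Schwarz bounds the variance term below by $\sigma^2\sum_jp_j^2/n$.

Apply (8) to the $(l,j)$ entry of $\Phi\mathbf 1\{\|\Phi\|_F\le t\}$ and let $t\to\infty$. The limit is justified because $\mathbb E\|M\|_F^2<\infty$ and $Z$ has all moments. We obtain

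$$p_j-p_l=(a^{-1}-a)\mathbb E[\Phi_{lj}z_j^\top z_l].$$

Thus $p_j=p_l$ if $s_j=s_l$. Otherwise Cauchy–Schwarz gives

$$\frac{s_l}{s_j}\mathbb E\Phi_{lj}^2\ge\frac{\rho_l^2(p_j-p_l)^2}n .$$

Let $\mathcal I=\{l:p_l>1/2\}$ and $q=|\mathcal I|$. The variance term is at least $\sigma^2q/(4n)$. Distinguishing $p_j\le3/4$ from $p_j>3/4$ gives

$$w_j\ge\frac1{16}\min\Big\{1,\frac1n\sum_{l>j,\ l\notin\mathcal I}\rho_l^2\Big\}.$$

Also $w_j\ge1/4$ for $j\notin\mathcal I$.

For a monotone filter, $\mathcal I=\{1,\dots,q\}$ by Appendix B.1. Hence $\sum_jb_jw_j\ge\Psi(q,n)/16$, which proves the first claim.

For an ordered task and any rule, $\sum_jb_jw_j\ge\frac14\sum_{j>q}b_j$. For $j\le q$, deleting at most $q$ terms from $(\rho_l^2)_{l>j}$ leaves a sum of at least $V_j(2q)$. Hence $\Psi(2q,n)\le20\sum_jb_jw_j$. Using $2q$ in (2) proves the second claim. ∎

### B.3 Proof of Lemma 1

For $N\le n$ samples, the squared norm of the projection is

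$$s_1z_1^\top K^{-1}z_1\le s_1z_1^\top\Big(\sum_{l>1}z_lz_l^\top\Big)^{-1}z_1 .$$

By the inverse Wishart mean, the right side has expectation $n^2N/(n^4-N-1)\le2/n$. For a monotone filter, $\Phi$ lies between zero and the projector onto the sample span. Thus $p_1\le2/n$, and (9) is at least $(1-2/n)^2\ge1/4$. ∎

## C Proofs with pre-training

### C.1 Proof of Lemma 2

The best head has error $\|(I-Q)C^{1/2}\beta\|^2$. Coordinate sign changes preserve $C$, so $\mathbb EQ$ is diagonal. This gives $A=\sum_jb_jr_j$.

Given $H$, the encoded features form a nondegenerate Gaussian $k$-vector. The population regression residual is independent of them and has variance $\sigma^2+\|(I-Q)C^{1/2}\beta\|^2$. The expected estimation error is this variance times $\mathbb E\operatorname{Tr}(G^\top G)^{-1}=k/(n-k-1)$, where $G$ is an $n\times k$ standard Gaussian matrix. Averaging over $H$ gives (5). ∎

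### C.2 Proof of Theorem 2(a)

Rotating $H$ by $O_\theta$ transforms $C^{1/2}H$ by $e^{\theta\tilde J}$, where

$$\tilde J=C^{1/2}JC^{-1/2}=ae_le_j^\top-a^{-1}e_je_l^\top .$$

The derivative of $Q$ at zero is $(I-Q)\tilde JQ+Q\tilde J^\top(I-Q)$. Its $(l,j)$ entry is

$$a(Q_{jj}-Q_{ll})+(a^{-1}-a)\big(Q_{jl}^2-(1-Q_{jj})Q_{ll}\big).$$

By (8), $r_l=r_j$ if $s_l=s_j$. Otherwise, dropping the nonnegative term $Q_{jl}^2$ gives

$$\rho_l(r_l-r_j)\le\mathbb E[Q_{jl}z_j^\top z_l]+\mathbb E[(1-Q_{jj})Q_{ll}]. \tag{10}$$

We may assume $r_j\le1/4$. Let $\mathcal I=\{l>j:r_l\ge1/2\}$ and $W=\sum_{l\in\mathcal I}\rho_l^2$. No eigenvalue indexed by $\mathcal I$ equals $s_j$, so $W$ is finite.

Since $Q$ is a projector of rank $k$, we have $\sum_{l\ne j}Q_{jl}^2\le1-Q_{jj}$ and $\sum_lQ_{ll}^2\le k$. Multiply (10) by $\rho_l$, sum over $\mathcal I$, and apply Cauchy–Schwarz:

$$\frac W4\le\sqrt{NWr_j}+r_j\sqrt{kW}\le\frac32\sqrt{NWr_j}.$$

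Hence $r_j\ge W/(36N)$. Since $\sum_l(1-r_l)=k$, at most $2k$ indices have $r_l<1/2$. Monotonicity of $\rho_l$ gives $W\ge V_j(j+2k)$, proving the first claim.

For an ordered task, $\sum_l(1-r_l)=k$ also implies $A\ge\sum_{j>k}b_j$. The first claim gives $36A\ge\sum_{j\le k}b_j\min\{1,V_j(3k)/N\}$. Adding the two yields $37A\ge\Psi(3k,N)$. ∎

### C.3 Proof of Theorem 2(b)

Let $P$ project onto the top $k$ eigenvectors of $K$. For PCA,

$$\operatorname{range}Q=\{CZ^\top u:u\in\operatorname{range}P\}. \tag{11}$$

We show that $r_j\gtrsim1$ whenever $j,N\ge L_0k$, for a large universal integer $L_0$. Part (a) handles the smaller $j$, so the theorem follows with $L=L_0+2$.

Rescale so that $s_j=1$. Let $\eta\in(0,1)$ be a small universal constant, and put

$$p=\#\{l:s_l>\eta\}\ge j,\qquad \tau=\sum_{l>p}s_l,\qquad \nu=\sum_{l>p}s_l^2 .$$

**Large tail** If $\nu>\eta^2N$, then $V_j(j+2k)\ge\nu-2k\eta^2\ge\eta^2N/2$. Part (a) gives $r_j\ge\eta^2/72$.

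**Small tail** Suppose $\nu\le\eta^2N$, and let $E=\sum_{l>p}s_lz_lz_l^\top-\tau I$. By (G3), $\mathbb E\|E\|\lesssim\eta N$. Choose $\eta$ small and then $L_0$ large. By Markov's inequality and (G1), with probability at least $3/4$,

$$\|E\|\le N/16,\qquad \sigma_{\min}([z_1\cdots z_k])^2\ge N/4 .$$

On this event $\lambda_k(K)\ge\tau+3N/16$. For $u\in\operatorname{range}P$ and $w=CZ^\top u$, it follows that

$$\Big(\tau+\frac{3N}{16}\Big)\|u\|^2\le u^\top Ku\le\frac{\|w\|^2}\eta+\Big(\tau+\frac N{16}\Big)\|u\|^2 .$$

Thus $\|u\|^2\le8\|w\|^2/(\eta N)$. By (11), we can take $w=Qe_j$. Then $\|w\|^2=Q_{jj}=z_j^\top u\le\|Pz_j\|\|u\|$, so on this event

$$Q_{jj}\le\frac{8\|Pz_j\|^2}{\eta N}. \tag{12}$$

For $i<j$, let $K'$ be $K$ with the coefficients $s_i$ and $s_j$ exchanged. It has the same law as $K$. The variational principle for the sum of the top $k$ eigenvalues therefore gives

$$0\le\mathbb E\operatorname{Tr}P(K-K')=(s_i-s_j)\big(\mathbb E\|Pz_i\|^2-\mathbb E\|Pz_j\|^2\big).$$

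If $s_i=s_j$, the two expectations are equal by symmetry. Consequently,

$$j\,\mathbb E\|Pz_j\|^2\le\mathbb E\|P[z_1\cdots z_j]\|_F^2\le k\,\mathbb E\|[z_1\cdots z_j]\|^2\lesssim k(N+j).$$

By (12), $\mathbb EQ_{jj}\le1/4+O(\eta^{-1}(k/j+k/N))$. This is at most $1/2$ for large $L_0$. ∎

### C.4 A resolvent estimate

**Lemma 3.** *Let $t_1,\dots,t_p\in(0,1)$, $\rho_l=t_l/(1-t_l)$ and $V=\sum_l\rho_l^2$. There is an event $\mathcal E$, determined by $z_1,\dots,z_p$, with $\mathbb P(\mathcal E^c)\lesssim V/N$, on which*

$$S=\Big(NI+\sum_l(\rho_lI-t_lz_lz_l^\top)\Big)^{-1}$$

*exists and is positive definite. On this event $\|S\|_F\le2N^{-1/2}$ and $|\operatorname{Tr}S-1|\le N^{-1/2}$. Moreover,*

$$\mathbb E\big[\mathbf 1_{\mathcal E}\|S-I/N\|_F^2\big]\lesssim V/N^2 .$$

*Proof.* If $V>N$, take $\mathcal E$ empty. Otherwise, add the summands one at a time, starting from $S_0=I/N$. Use the Hilbert norm defined by

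$$|D|_\circ^2=\|D\|_F^2+(\operatorname{Tr}D)^2\le2\|D\|_*^2 .$$

**One step** Condition on the past. Suppose the current matrix $S$ is positive definite and $|S-I/N|_\circ\le N^{-1/2}$. Then $\|S\|_F\le2N^{-1/2}$. Drop the index $l$ and set

$$\theta=\rho/\sqrt N\le1,\qquad \hat S=(S^{-1}+\rho I)^{-1},\qquad \xi=\rho(z^\top\hat Sz-1).$$

The matrix $\hat S$ commutes with $S$, and $0\preceq\hat S=S-\rho S\hat S\preceq S$. Hence $|\operatorname{Tr}\hat S-1|\le N^{-1/2}+4\rho/N\le5N^{-1/2}$. By (G4),

$$\|\xi\|_{L^2}\le8\theta,\qquad \mathbb P(|\xi|>1/2)\le256\theta^2 .$$

Let $\bar\xi$ be $\xi$ clipped to $[-1/2,1/2]$, and define

$$\Delta=-\rho S\hat S+\frac{\rho\,\hat Szz^\top\hat S}{1-\bar\xi}.$$

Note that $1-tz^\top\hat Sz=(1-t)(1-\xi)$. If $|\xi|\le1/2$, the next inverse is therefore positive definite. By the Sherman–Morrison formula, it equals $S+\Delta$.

We have $\|\Delta\|_*\le\rho\operatorname{Tr}S^2+2\rho\|\hat Sz\|^2$, and $\|\hat Sz\|^2$ has $L^2$ norm $\lesssim1/N$. Also,

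$$\mathbb E\Delta=-\rho^2S\hat S^2+\rho\,\mathbb E\Big[\hat Szz^\top\hat S\frac{\bar\xi}{1-\bar\xi}\Big].$$

Using $\operatorname{Tr}S^3\le8N^{-3/2}$ and Cauchy–Schwarz, we obtain the conditional bounds

$$\mathbb E\|\Delta\|_*^2\lesssim\theta^2/N,\qquad \|\mathbb E\Delta\|_*\lesssim\theta^2/\sqrt N. \tag{13}$$

**Summing the steps** Let $D_0=0$ and $D_l=D_{l-1}+\Delta_l$. Stop after the first step with $|\xi_l|>1/2$ or $|D_l|_\circ>N^{-1/2}$, and set all later increments to zero. Let $\mathcal E$ be the event that no stop occurs.

Split $D_p$ into its martingale and predictable parts. Since $\sum_l\theta_l^2=V/N\le1$, (13) gives

$$\mathbb E|D_p|_\circ^2\lesssim\frac1N\sum_l\theta_l^2+\frac1N\Big(\sum_l\theta_l^2\Big)^2\lesssim\frac V{N^2}.$$

The process is frozen after a stop, so $\mathbb P(\mathcal E^c)\le256V/N+N\,\mathbb E|D_p|_\circ^2\lesssim V/N$. On $\mathcal E$, the final inverse equals $I/N+D_p$. All claims follow. ∎

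### C.5 Proof of Theorem 3

Rescale so that $s_j=1$, and write

$$s=s_{k+1},\qquad \delta=1-s,\qquad V=V_j(k),\qquad \varepsilon=\frac{V+ks^2/\delta^2}N .$$

Since $r_j\le1$, we may assume $\delta>0$ and $\varepsilon\le1/4$.

Split $Z=[Z_1\ Z_2]$ and $C=\operatorname{diag}(C_1,C_2)$ after coordinate $k$. Put

$$K_i=Z_iC_iZ_i^\top,\qquad \tau=\operatorname{Tr}C_2,\qquad \nu=\operatorname{Tr}C_2^2\le V,\qquad E=K_2-\tau I,\qquad \gamma^2=s^2+\nu/N\le2.$$

Applying (G3) with weights $s_l$ and $s_l^2$ gives, in $L^{10}$ norm,

$$\|E\|\lesssim N\gamma,\qquad \|C_2Z_2^\top\|\lesssim\sqrt N\gamma. \tag{14}$$

By (11), it suffices to find a vector $u$ for which $CZ^\top Pu$ is close to $e_j$.

**Step 1: a gap above the tail** Define

$$\psi(x)=xN+\sum_{l>k}\frac{xs_l}{x-s_l},\qquad \lambda=\psi(1),\qquad \zeta=1-\delta/2 .$$

Since $\zeta-s_l\ge(1-s_l)/2$ for $l>k$,

$$\lambda-\psi(\zeta)=\frac\delta2\Big(N-\sum_{l>k}\frac{s_l^2}{(1-s_l)(\zeta-s_l)}\Big)\ge\frac\delta2(N-2V)\ge\frac{N\delta}4 .$$

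Let $\mathcal E$ be the intersection of three events, all determined by $Z_2$:

1. The event of Lemma 3 for the weights $s_l$, $l>k$. It controls $S=(\lambda I-K_2)^{-1}$.
2. The event of Lemma 3 for the weights $s_l/\zeta$, whose parameter is at most $4V$. On it, $\|K_2\|\le\psi(\zeta)$.
3. The event $\|C_2Z_2^\top\|\le\mathbb E\|C_2Z_2^\top\|+\sqrt N$. This norm is $s$-Lipschitz in $Z_2$. By the Gaussian Poincaré inequality, the event fails with probability at most $s^2/N$.

Thus $\mathbb P(\mathcal E^c)\lesssim\varepsilon$.

Since $K_1$ is positive semidefinite of rank $k$, the eigenvalues of $K$ on the range of $P^\perp=I-P$ lie in $[\lambda_{\min}(K_2),\lambda_{\max}(K_2)]$. On $\mathcal E$, every vector $u$ therefore satisfies

$$\|P^\perp u\|\le\frac4{N\delta}\|(K-\lambda I)u\|. \tag{15}$$

**Step 2: a trial vector** Work on $\mathcal E$. Let $\Pi$ project onto $(\operatorname{range}Z_1)^\perp$. Using $e_j$ also for the basis vector of $\mathbb R^k$, set

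$$u_0=Z_1(Z_1^\top Z_1)^{-1}e_j,\qquad u=u_0+\Pi Sz_j=u_0+\Pi(S-I/N)z_j .$$

Then $Z_1^\top u=e_j$, so $\|CZ^\top u-e_j\|=\|C_2Z_2^\top u\|$. The blocks $Z_1$ and $Z_2$ are independent. Hence (G2), Lemma 3 and the third event give

$$\mathbb E\big[\mathbf 1_{\mathcal E}\|CZ^\top u-e_j\|^2\big]\lesssim\nu\,\mathbb E\|u_0\|^2+N\,\mathbb E\big[\mathbf 1_{\mathcal E}\|S-I/N\|_F^2\big]\lesssim\varepsilon. \tag{16}$$

**Step 3: its eigenvector residual** We can write $u=Sz_j+v$, where

$$v=Z_1(Z_1^\top Z_1)^{-1}f,\qquad f=e_j-Z_1^\top Sz_j .$$

Since $K_1u=z_j=(\lambda I-K_2)Sz_j$, we have $(K-\lambda I)u=-(\lambda I-K_2)v$. Also $0\le\lambda-\tau\le N+V\le2N$. By (15),

$$\|P^\perp u\|\le\frac4{N\delta}(2N+\|E\|)\,\|Z_1^+\|\,\|f\|. \tag{17}$$

Condition on $Z_2$ in $\mathcal E$. By (G4) and Lemma 3, each coordinate of $f$ has $L^{10}$ norm $\lesssim N^{-1/2}$. Minkowski's inequality then shows that $\mathbf 1_{\mathcal E}\|f\|$ has $L^{10}$ norm $\lesssim\sqrt{k/N}$.

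**Step 4: the cost of projecting** The eigenvalue inclusion in Step 1 gives $\|(K-\tau I)P^\perp\|\le\|E\|$. Hence $\|K_1P^\perp\|\le2\|E\|$. Since $C_1Z_1^\top=Z_1^+K_1$,

$$\|CZ^\top P^\perp\|\le2\|Z_1^+\|\,\|E\|+\|C_2Z_2^\top\|. \tag{18}$$

Neither the tail trace $\tau$ nor the largest eigenvalue enters this bound.

Multiply (17) and (18). Each resulting product has at most five random factors, all controlled in $L^{10}$ by (14), (G2) and Step 3. Hölder's inequality yields

$$\mathbb E\big[\mathbf 1_{\mathcal E}\|CZ^\top P^\perp u\|^2\big]\lesssim\frac{\gamma^2k}{N\delta^2}=\frac{ks^2}{N\delta^2}+\frac\nu N\cdot\frac k{N\delta^2}\lesssim\varepsilon. \tag{19}$$

For the last step, $1/\delta=1+s/\delta$ gives $k/(N\delta^2)\le2k/N+2\varepsilon\le1$.

By (11), $1-Q_{jj}\le\|CZ^\top Pu-e_j\|^2$ on $\mathcal E$. Off $\mathcal E$ it is at most one. Equations (16) and (19) prove $r_j\lesssim\varepsilon$.

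Finally, for $j\le\lfloor k/2\rfloor$, monotonicity of the terms in (1) gives $N\varepsilon\le2V_j(\lfloor k/2\rfloor)$. For the other $j$, use $r_j\le1$. Summing proves the bound on $A(k,N)$. ∎

### C.6 Proofs of Theorem 4 and the corollaries

**Theorem 4, upper bound** Let $k\le m$ attain $F=F(n,N)$. There are three cases:

- If $k=0$, then $R^*\le B=F$.
- If $k>n/40$, then $R^*\le B\le\sigma^2\le40F$.
- Otherwise, use dimension $\min(2k,m)$. Its error $A$ is zero if this dimension is $m$, and is $\lesssim\Psi(k,N)$ by Theorem 3 if not. By (5), the risk is at most $2A+4\sigma^2k/n\lesssim F$.

**Theorem 4, lower bound** Let $k$ attain $R^*$. Again there are three cases:

- If $k=0$, then $R^*=B\ge F$.
- If $k>n/L$, then $R^*\ge\sigma^2/L\ge F/L$.
- Otherwise, Theorem 2(b) and (5) give $R^*\gtrsim\Psi(Lk,N)+\sigma^2Lk/n\ge F$.

For an ordered task and any equivariant encoder with $k\ge1$, Theorem 2(a) bounds (5) below by $\Psi(3k,N)/37+\sigma^2k/n\ge F/37$. The case $k=0$ is immediate. ∎

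**Corollary 1** The first claim follows from Theorem 4 and $(N/N')F(n,N)\le F(n,N')\le F(n,N)$.

For (6), let $\mathcal K=\{k:s_k>s_{k+1}\}$. Since $V_j(k)=\infty$ whenever $s_j=s_{k+1}$,

$$\inf_{N\ge n}F(n,N)=F_\infty:=\min_{k\in\mathcal K\cup\{0\}}\Big\{\frac{\sigma^2k}n+\sum_{j>k}b_j\Big\}.$$

By Theorem 4, it suffices to estimate $\sup_\beta F(n,n)/F_\infty$.

Let $k$ attain $F_\infty$. If $k=0$, the ratio is one. Otherwise put $k'=\#\{l:s_l>s_k/2\}$. Then $k'\le k+4T_k$, and $V_j(k')\le4T_k$ for $j\le k$. Using $k'$ in (2) and $B\le\sigma^2$ gives $F(n,n)\le F_\infty+8\sigma^2T_k/n$. Since also $F(n,n)\le\sigma^2$ and $F_\infty\ge\sigma^2k/n$,

$$\frac{F(n,n)}{F_\infty}\le1+\frac{8\min\{n,T_k\}}k .$$

Conversely, fix $k\in\mathcal K$ and take $b_k=B=\sigma^2$. Then $F_\infty\le\sigma^2k/n$. For $q<k$ we have $\Psi(q,n)=\sigma^2$. For $q\ge k$ we have $q+V_k(q)\ge T_k$. Thus $F(n,n)\ge\sigma^2\min\{1,T_k/n\}$. Together with $\Gamma\ge1$, this proves (6). ∎

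**Corollary 2** Since $n\le3n'$, Theorem 4 gives $R^*(n',n')\lesssim F(n',n')\le3F(n,n)$. Theorem 1 now gives the first inequality and its extension to ordered tasks.

By (5), $R^*(n',n')\ge\min\{B,\sigma^2/n\}\ge B/n$. The zero filter has risk $B$, which proves the second inequality. In example (4), $R^*(n',n')\lesssim1/n$, while $R_{\rm mon}\ge1/4$ by Lemma 1. ∎
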